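\documentclass[amsmath,amsfonts,aps,onecolumn,12pt]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\Tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\id}{\mathrm{id}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Deciding Additivity of Quantum Entropic Formulas\\ Is Harder Than the Halting Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a capacity is given by an additive entropic formula, one use of the channel determines it. Additivity is almost always proved from entropy inequalities. Cross, Li and Smith turned this practice into a finite test, uniform additivity, and left open what additive quantum formulas lie beyond it \cite{CLS}. We determine the complexity of the full problem. Given a linear entropic formula with integer coefficients and any number of quantum auxiliary variables, of unrestricted finite dimension, deciding whether it is additive is $\Pi_2$-complete. The problem is thus strictly harder than the halting problem, and it stays undecidable for someone who knows every valid linear entropy inequality. Any effective method that derives additivity from such inequalities misses some additive formula. The proof turns a nonlocal game into a formula that is additive exactly when the game has quantum value one. These formulas are finite, and they all regularize to the same uniformly additive quantity. We also give an explicit upper bound on the classical capacity, with seven auxiliary variables, that is additive by a randomized decoupling although no standard decoupling works for it.
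\end{abstract}

\maketitle

Many of the rates studied in quantum Shannon theory are built in the same way. One dilates a channel $\cN$ to an isometry $U_\cN:A\to BE$, prepares $A$ jointly with auxiliary variables $V_1,\dots,V_n$, and optimizes a linear combination of output entropies:
\begin{align}\label{Eq:Formula}
f_\alpha(U_\cN)=\sup_{\phi_{V_1\dots V_nA}}f_\alpha(U_\cN,\phi),\qquad
f_\alpha(U_\cN,\phi)=\sum_{s\subseteq\{V_1,\dots,V_n,B,E\}}\alpha_sH(s).
\end{align}
The rate is then the regularization $f^\infty_\alpha(U_\cN)=\lim_k\frac1kf_\alpha(U_\cN^{\otimes k})$ of this \emph{entropic formula}. The limit can be dropped if the formula is \emph{additive}, that is, if $f_\alpha(U_\cN\otimes U_\cM)=f_\alpha(U_\cN)+f_\alpha(U_\cM)$ for all channels. This holds for the entanglement-assisted capacity \cite{BSST} and a few other quantities \cite{DJKR,SSW}. It fails for the coherent information \cite{DSS} and the Holevo information \cite{Hastings}. One would like to be able to look at the coefficients $\alpha$ and tell which case one is in.

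Cross, Li and Smith took a large step in this direction \cite{CLS}. They observed that the known proofs all convert an input for $\cN\otimes\cM$ into inputs for $\cN$ and $\cM$ by moving the outputs of one channel into fixed auxiliary variables of the other. Such a \emph{standard decoupling} reduces additivity to one entropy inequality, and a formula is \emph{uniformly additive} if that inequality is valid. They showed that, for each $n$, the finite uniformly additive formulas make up an explicit finite union of polyhedral cones. It is natural to hope that richer decouplings and stronger inequalities would eventually account for every additive formula.

We show that this cannot happen. When the input is an integer vector $\alpha$, with $n$ arbitrary, additivity is complete for the class $\Pi_2$ of statements ``for every $i$ there is a $j$ such that a computable relation holds'' (Theorem~\ref{Thm:Main}). It is exactly as hard as deciding whether a program halts on \emph{every} input.

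The hard formulas come from two-player nonlocal games. We start with the uniformly additive quantity
\begin{align}\label{Eq:Base}
g(U_\cN)=\max_{\phi_A}\,[\,2H(BE)+H(B)-H(E)\,],
\end{align}
whose objective is the input entropy plus the quantum mutual information of the channel. For a game $G$ we subtract a penalty $P_G$, which is a sum of instances of strong subadditivity and weak monotonicity. The resulting formula $f_G$ always satisfies $0\le f_G\le g$ and $f_G^\infty=g$, and we prove (Theorem~\ref{Thm:Game})
\begin{align}\label{Eq:Equivalence}
f_G\text{ is additive}\quad\Longleftrightarrow\quad G\text{ has quantum value }1 .
\end{align}
The condition on the right is $\Pi_2$-complete by the theorem of Mousavi, Nezhadi and Yuen \cite{MNY}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}.

The level in the hierarchy matters. A false entropy inequality has a finite counterexample, so an oracle for the halting problem decides all linear entropy inequalities. That oracle does not decide additivity. The obstacle is therefore not our ignorance of the quantum entropy cone. Allow any computable list of decouplings, on any number of copies and systems, together with every true linear entropy inequality. Some additive formula will still have no proof (Corollary~\ref{Cor:Schemes}).

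Several undecidability results precede this one. Li \cite{Li23}, and independently K\"uhne and Yashfe \cite{KY}, proved that implication between classical conditional independence statements is undecidable. Undecidability has since been extended to unconditional classical information inequalities \cite{Uncond}, and the quantum capacity has been shown to be uncomputable \cite{Uncomp}. Each of these problems can be solved with a halting oracle, so none of them can yield our theorem by a reduction. Li also reached all of arithmetic by alternating quantifiers over random variables \cite{LiFO}, whereas Eq.~(\ref{Eq:Formula}) offers one supremum and no constraints. We take from Refs.~\cite{Li23,KY,LiFO} the general idea of programming with independence constraints.

Uniform additivity also misses a simple formula whose optimizer we do not know. We show that
\begin{align}\label{Eq:Seven}
f_7(U_\cN)=\sup_{\phi_{V_1\dots V_7A}}\Big[H(B)-\frac1{42}\sum_{1\le i<j\le7}I(B;E|V_iV_j)\Big]
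\end{align}
is additive and bounds the classical capacity from above (Theorem~\ref{Thm:Seven}). Every standard decoupling fails for $f_7$, but a randomly chosen one succeeds on average.

Our results have limits. The number of variables in $f_G$ grows with the game, and the proof needs them to be quantum and of unbounded dimension. We do not settle the complexity of additivity for fixed $n$ or for classical variables. The formula $f_G$ can differ from $g$ only on channels of input dimension below $512$, so the theorem concerns exact additivity. Finally, our statements are about formulas, specified by their coefficients. We do not know whether every additive formula, or even $f_7$, takes the same values as some other formula that is uniformly additive.

\section{Methods}

Since $P_G\ge0$, the formula $f_G$ reaches $g$ precisely when the penalty can be driven to zero while the input approaches an optimum of $g$. The penalty asks the auxiliary variables to hold the eigenvalue label $s$ of the input and to pass it through one of two structures.

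The first structure, the \emph{bypass}, is a threshold secret sharing scheme with shares not much larger than $s$. It can be built whenever the input dimension is at least $512$, which gives $f_G^\infty=g$. It cannot be built when $s$ is a single bit. Additivity therefore requires a bit to pass through the second structure, which plays the game.

Entropies do not refer to the values that a variable takes, so they cannot mention questions or answers directly. We represent a value by \emph{where $s$ is stored}. A \emph{router} consists of a head $L$ and slots $W_\ell$. In the intended solution the head holds a label $\ell$, the slot $W_\ell$ holds $s$, and the other slots hold independent dummies. Our main lemma says that, when $s$ is a uniform bit, any quantum state with small penalty behaves in this way: there is a measurement on $L$ alone that tells which slot has the bit. The error does not depend on any dimension. Two slots that never hold $s$ together are independent, so a mutual information can forbid a pair of labels. This expresses the rules of the game.

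Two ways of cheating remain. The players might signal, which we prevent by saturating the Araki--Lieb inequality between each question register and its player. They might also always ask themselves the same easy question. We prevent this with a variable that is independent of $s$ but must reveal $s$ whenever certain labels occur. Those labels then cannot occur all the time.

\appendix

\section{Notation and Background}

All systems are finite dimensional, and logarithms are to base two. The supremum in Eq.~(\ref{Eq:Formula}) runs over mixed states and over all dimensions of the $V_i$. We count finiteness as part of additivity. Because $U_\cN$ is an isometry, $H(BET)=H(AT)$ for every set $T$ of auxiliary variables, and we often write $A$ for $BE$.

For disjoint systems, strong subadditivity and weak monotonicity \cite{LR} read
\begin{align}\label{Eq:SSA}
I(P;Q|R)\ge0,\qquad H(P|Q)+H(P|R)\ge0 .
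\end{align}
Besides Pinsker's inequality and Uhlmann's theorem, we use the following facts.
\begin{enumerate}
\item[(F1)] $H(P|Q)$ is uniformly continuous in trace norm, with a modulus that depends only on $\dim P$ \cite{Winter}.
\item[(F2)] A classical variable $Z$ can be guessed from a quantum system $T$ with probability at least $2^{-H(Z|T)}$ \cite{Tomamichel}.
\item[(F3)] $\|\sqrt\sigma-\sqrt\tau\|_2^2\le\|\sigma-\tau\|_1$ for states $\sigma,\tau$ \cite{PS}.
\item[(F4)] There is an absolute constant $c$ such that, for every $\rho_{PQR}$, the state $\rho_{PQ}$ is within trace distance $c\,(\dim P)\,I(P;Q|R)^{1/4}$ of a separable state \cite{LW}.
\end{enumerate}

A \emph{game} $G$ consists of a prime $m\ge2^{28}$, a finite answer set $O$, and a set of losing tuples $(x,a,y,b)\in\bZ_m\times O\times\bZ_m\times O$. A strategy consists of a bipartite state and, for each player and each question, a POVM on that player's system with outcomes in $O$. The game has \emph{value one} if, for every $\epsilon>0$, some finite-dimensional strategy loses with probability at most $\epsilon$ on every pair of questions.
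\begin{enumerate}
\item[(F5)] Deciding whether a game has value one is $\Pi_2$-complete \cite{MNY}.
\end{enumerate}
Any finite two-player game can be put in our form without changing whether its value is one. Declare question pairs of probability zero to be always winning, and pull the game back along surjections from $\bZ_m$ onto the question sets.

\section{General Considerations}

\begin{theorem}\label{Thm:Main}
The set of pairs $(n,\alpha)$, with $\alpha$ an integer vector, for which the formula $f_\alpha$ with $n$ quantum auxiliary variables is additive, is $\Pi_2$-complete under computable many-one reductions.
\end{theorem}

Hardness comes from the next theorem, which is proved in Appendices~\ref{Sec:Formula}--\ref{Sec:Necessary}. We write $\id_2$ for the noiseless qubit channel.

\begin{theorem}\label{Thm:Game}
From a game $G$ one can compute an entropic formula $f_G$ with integer coefficients such that $0\le f_G\le g$ and the following hold.
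\begin{enumerate}
\item[(a)] $f_G=g$ on every channel of input dimension at least $512$.
\item[(b)] If $G$ has value one, then $f_G=g$ on every channel.
\item[(c)] If $G$ does not have value one, then $f_G(\id_2)<3$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
The objective of $g$ is $H(BE)+H(B)+H(B|E)$. Each term is subadditive, so $g$ is additive \cite{CLS}. Hence $f_G$ is additive if $G$ has value one. Otherwise (a) and (c) give $f_G(\id_2^{\otimes9})=27>9f_G(\id_2)$. This proves Eq.~(\ref{Eq:Equivalence}), and (F5) gives hardness.

For membership in $\Pi_2$, write
\begin{align*}
f_\alpha(U,\phi)=\sum_{J\subseteq[n]}\ \sum_{s\subseteq\{B,E\}}\alpha_{sV_J}H(s|V_J)+\sum_{J\subseteq[n]}\eta_JH(V_J),\qquad \eta_J=\sum_s\alpha_{sV_J}.
\end{align*}
For fixed dimensions of $B$ and $E$, the first sum is bounded, and by (F1) it is continuous in $U$ uniformly in $\phi$. The second sum does not involve $U$. If it is ever positive, tensor powers make it unbounded. So $f_\alpha$ is finite exactly when the inequality $\sum_J\eta_JH(V_J)\le0$ is valid, and in that case $f_\alpha$ is continuous in $U$. Validity of an entropy inequality is a $\Pi_1$ condition, because states with algebraic entries are dense and have computable entropies.

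Product inputs show that $f_\alpha$ is superadditive. A finite $f_\alpha$ is therefore additive exactly when, for all algebraic $U,U',\phi$ and all rational $\epsilon>0$, there are algebraic $\tilde\phi,\hat\phi$ with
\begin{align*}
f_\alpha(U\otimes U',\phi)<f_\alpha(U,\tilde\phi)+f_\alpha(U',\hat\phi)+\epsilon .
\end{align*}
A true strict inequality between computable numbers can be confirmed in finite time, so this condition is in $\Pi_2$.
\end{proof}

\begin{definition}
A \emph{certification scheme} is an algorithm that, given $\alpha$, produces a possibly infinite list of finite sets of linear entropy inequalities with integer coefficients, on any number of systems. It \emph{certifies} $\alpha$ if all inequalities in one of the sets hold for all quantum states. It is \emph{sound} if it certifies only additive formulas.
\end{definition}

Uniform additivity, together with the finiteness inequality above, is a sound scheme with one set for each standard decoupling.

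\begin{corollary}\label{Cor:Schemes}
No algorithm decides additivity, even with an oracle for the validity of linear quantum entropy inequalities. For every sound certification scheme there is an additive formula $f_G$ that it does not certify.
\end{corollary}

\begin{proof}
Validity is a $\Pi_1$ condition. Hence any set decidable with this oracle lies in $\Sigma_2$, and so does the set of games $G$ for which a given scheme certifies $f_G$. The set of games with additive $f_G$ is $\Pi_2$-complete, so it is not in $\Sigma_2$.
\end{proof}

\section{The Formula of a Game}\label{Sec:Formula}

We set
\begin{align*}
f_G(U_\cN,\phi)=2H(BE)+H(B)-H(E)-P_G(\phi),
\end{align*}
where $P_G$ is the sum of the terms listed below. Each term has one of the two forms in Eq.~(\ref{Eq:SSA}), so $f_G\le g$. A pure input with trivial auxiliary variables gives $f_G\ge0$.

\begin{definition}
A \emph{router fed by} a variable $C$ consists of a variable $L$, its \emph{head}, and variables $W_\ell$, its \emph{slots}, indexed by a finite ordered set of \emph{labels}. With $W$ denoting all the slots, its terms are
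\begin{align}\label{Eq:Router}
I(A;L),\qquad I(A;C|LW),\qquad I(W_\ell;LW_{<\ell}),\qquad I(W_\ell;W_{<\ell}|LA).
\end{align}
To \emph{exclude} a pair of labels $\ell,\ell'$ of two different routers is to add the term
\begin{align}\label{Eq:Exclude}
I(W_\ell;LL'W'_{\ell'}).
\end{align}
\end{definition}

{\em Copies.} There are variables $S_1,S_2,S_3$. For all distinct $P,Q,R\in\{A,S_1,S_2,S_3\}$ we include
\begin{align}\label{Eq:Copies}
H(P|Q)+H(P|R).
\end{align}

{\em Switch.} There is a router fed by $S_2$ with an empty head and two slots, $K$ and $\bar K$.

{\em Bypass.} For $1\le i\le17$ and $1\le j\le4$ there are variables $T_{ij},F_{ij},\bar F_{ij}$. Put $T_i=T_{i1}T_{i2}T_{i3}T_{i4}$. The terms are
\begin{align}
&I(A;T_i),\qquad I(A;\bar K|T_iT_{i'})\quad(i\ne i'),\label{Eq:Threshold}\\
&I(T_{ij};F_{ij}),\qquad I(T_{ij};\bar F_{ij}),\qquad H(T_{ij}|S_2F_{ij})+H(T_{ij}|S_3\bar F_{ij}).\label{Eq:Size}
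\end{align}

{\em Players.} Each of the two players has a separate set of the following variables and terms.
\begin{itemize}
\item There are $m$ \emph{source} routers fed by $K$. The $i$th has head $X_i$ and slots $W_{i,x}$, $x\in\bZ_m$.
\item There is one \emph{main} router fed by $K$, with labels $(\mathbf x,a)\in\bZ_m^m\times O$.
\item There is a variable $Y_{ijxy}$ for all $i<j$ in $[m]$ and all $x,y\in\bZ_m$, and there is a workspace variable $D$.
\end{itemize}
Let $M$ denote all of the player's variables other than $X_1,\dots,X_m$. For each $i$ we include
\begin{align}\label{Eq:NoSignal}
H(X_i)+H(X_i|M),
\end{align}
and for each $Y=Y_{ijxy}$ we include
\begin{align}\label{Eq:Random}
I(A;Y),\qquad I(X_i;X_j|Y),\qquad I(A;W_{i,x}|X_iY),\qquad I(A;W_{j,y}|X_jY).
\end{align}

{\em Rules.} Write $q(\mathbf x)=x_1+\dots+x_m\in\bZ_m$. For each player, exclude the main label $(\mathbf x,a)$ together with the label $x$ of source $i$ whenever $x\ne x_i$. Exclude the first player's main label $(\mathbf x,a)$ together with the second player's main label $(\mathbf y,b)$ whenever $(q(\mathbf x),a,q(\mathbf y),b)$ is losing.

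\section{Sufficient Conditions}

We first show that an optimal input for $g$ is never too far from flat.

\begin{lemma}\label{Lemma:Spectrum}
Let $\cN$ have input dimension $d$, and let $\rho$ attain $g(U_\cN)$. Then every eigenvalue of $\rho$ lies in $[d^{-3},d^{-1/3}]$.
\end{lemma}

\begin{proof}
The objective is $H(\rho)+I(\rho)$, where $I(\rho)=H(B)+H(B|E)$ is concave and takes values in $[0,2\log d]$. In particular $\log d\le g(U_\cN)\le3\log d$. If $\rho$ were singular, mixing in the maximally mixed state with small weight $t$ would raise $H$ by order $t\log(1/t)$ and lower $I$ by at most $O(t)$. So $\rho$ has full rank.

Let $v$ be the projector onto an eigenvector with eigenvalue $p$. The derivative of the objective in the direction $v-\rho$ vanishes. The outputs of the pure state $v$ on $B$ and $E$ have equal entropy, so this condition reads
\begin{align*}
g(U_\cN)=2\log\tfrac1p+D\big(\cN(v)\|\cN(\rho)\big)-D\big(\cN^c(v)\|\cN^c(\rho)\big),
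\end{align*}
where $\cN^c$ is the channel to $E$. Both relative entropies lie between $0$ and $D(v\|\rho)=\log\frac1p$. Hence $\log\frac1p\le g(U_\cN)\le3\log\frac1p$, and the claim follows.
\end{proof}

Fix such an input $\rho=\sum_sp_s\proj s$. In both constructions below, $A,S_1,S_2,S_3$ are classical copies of $s\sim p$, so the terms (\ref{Eq:Copies}) vanish. One slot of the switch holds $s$ and the other is trivial, so the terms of the switch vanish too.

\begin{proof}[Proof of Theorem~\ref{Thm:Game}(a)]
Let $\bar K=s$, and let $K$ and all variables of the players be trivial. Only the bypass needs to be checked.

Put $k=\lfloor\frac13\log d\rfloor\ge3$. Then $d<2^{3k+3}\le2^{4k}$, so we may regard $s$ as an element of the field with $2^{4k}$ elements. Choose distinct field elements $\theta_1,\dots,\theta_{17}$ and an independent uniform element $r$. As in Shamir's scheme \cite{Shamir}, let $T_i=r+\theta_is$, and cut $T_i$ into four strings $T_{ij}$ of $k$ bits. One share is independent of $s$ and any two determine it, so the terms (\ref{Eq:Threshold}) vanish.

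By Lemma~\ref{Lemma:Spectrum}, $p_s\le2^{-k}$ for all $s$. The extreme points of the polytope of such distributions are the uniform distributions on sets of size $2^k$ \cite{CG}. We can therefore sample a set $\Sigma$ of this size, depending only on $s$, so that $s$ is uniform on $\Sigma$ given $\Sigma$. Let $e\in\{0,1\}^k$ be the position of $s$ in $\Sigma$, and put $F_{ij}=\bar F_{ij}=(\Sigma,T_{ij}\oplus e)$. The variables $\Sigma,e,T_{ij}$ are independent and $e$ is uniform, so $F_{ij}$ is independent of $T_{ij}$. Together with $s$, it determines $T_{ij}$. The terms (\ref{Eq:Size}) vanish, and $P_G=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Game}(b)]
By (a) we may assume $d<512$, so that $p_s>2^{-27}\ge2/m$ for all $s$. Let $K=s$, and let $\bar K$ and the bypass be trivial. Take a strategy that loses with probability at most $\epsilon$.

Initially, each player's workspace holds a copy of $s$, that player's share of the entangled state, and one half of a maximally entangled pair of dimension $m$ for each $i$. The other half of that pair is $X_i$. Reading $\mathbf x=(x_1,\dots,x_m)$ from the halves in the workspace, the player does the following.
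\begin{enumerate}
\item Measure the shared state with question $q(\mathbf x)$, obtain $a$, and write $(\mathbf x,a)$ in the main head.
\item In each of the player's routers, put $s$ in the slot named by the head. Put an independent sample of $p$ in every other slot.
\item For $Y=Y_{ijxy}$, let $\eta\le2/m$ be the probability that $x_i=x$ or $x_j=y$. On that event set $Y=s$. Otherwise draw $Y$ from $(p-\eta\delta_s)/(1-\eta)$, where $\delta_s$ is the point mass at $s$. This is a distribution because $\eta\le p_s$.
\end{enumerate}
All steps are performed coherently, and a copy of every written value is kept in $D$. The result is an isometry from the initial workspace into $M$. Hence $H(X_i|M)=-\log m$, and the terms (\ref{Eq:NoSignal}) vanish. No other term involves a workspace, so the other terms are evaluated on the classical distribution just described, in which all heads are jointly independent of $s$.

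Given the head, the slots of a router are independent samples of $p$, and they remain independent when $s$ is also given. The head and slots determine $s$. So the terms (\ref{Eq:Router}) vanish.

The variable $Y$ has distribution $p$ given $s$, and it also has distribution $p$ given $(x_i,x_j)$. This takes care of the first two terms in (\ref{Eq:Random}). If $x_i=x$ then $Y=s$, and otherwise $W_{i,x}$ is an independent sample. The third term therefore vanishes, and so does the fourth.

Finally, unless two heads read $(\ell,\ell')$, the slots $W_\ell$ and $W'_{\ell'}$ are independent samples of $p$. The term (\ref{Eq:Exclude}) thus equals $H(p)$ times the probability of $(\ell,\ell')$. For every excluded pair this probability is at most $\epsilon$. Letting $\epsilon\to0$ gives $P_G\to0$.
\end{proof}

\section{Necessary Conditions}\label{Sec:Necessary}

We now prove Theorem~\ref{Thm:Game}(c). On $\id_2$ the objective is $3H(A)-P_G$. Suppose that $f_G(\id_2)=3$. Then there is a sequence of states, with $A$ a qubit, along which $H(A)\to1$ and every term of $P_G$ tends to zero. We must show that $G$ has value one.

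Let $\psi$ be a purification of a state in the sequence, $\rho_T$ its marginals, and $\av x=\langle\psi|x|\psi\rangle$. We write $\approx$ when a difference tends to zero along the sequence, in absolute value, vector norm or trace norm as appropriate. We pass to subsequences freely. The game is fixed, but the dimensions of the auxiliary variables may grow.

\subsection{The input is a classical bit}

\begin{lemma}\label{Lemma:Bit}
There is an observable $Z$ on $A$, with eigenvalues $+1$ and $-1$, whose outcome satisfies $H(Z|S_2)\approx0$. Moreover $H(Z|T)\approx H(A|T)$ for every set $T$ of auxiliary variables that omits $S_1$.
\end{lemma}

\begin{proof}
For fixed $P$ in (\ref{Eq:Copies}), the three numbers $H(P|Q)$ have vanishing pairwise sums, so each tends to zero. It follows that $H(S_i)\approx H(AS_i)\approx1$. Also
\begin{align*}
I(A;S_2|S_1)\le H(A|S_1)+H(A|S_3)\approx0 .
\end{align*}
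By (F4), $\rho_{AS_2}\approx\tau$ for separable states $\tau$. A separable state obeys $\tau\le\tau_A\otimes I$, so the eigenvalues $\lambda_j$ of $\rho_{AS_2}$ are at most $\frac12+o(1)$. Since $\sum_j\lambda_j\log\frac1{2\lambda_j}\approx0$, the eigenvalues below $\frac25$ have vanishing total weight. So two eigenvalues tend to $\frac12$.

The two corresponding eigenvectors involve a subspace of $S_2$ of dimension at most four. Projecting onto that subspace and passing to a subsequence, we obtain a separable limit state $\omega$ on $\mathbb C^2\otimes\mathbb C^4$ with nonzero eigenvalues $\frac12,\frac12$. By (F1), both of its marginals have entropy one.

The support of $\omega$ is spanned by two product vectors $a_0\otimes t_0$ and $a_1\otimes t_1$. Neither marginal is pure, so $a_0,a_1$ are linearly independent, as are $t_0,t_1$. The support then contains no other product vectors up to scale, and $\omega$ is a mixture of these two. Marginal entropy one forces $a_0\perp a_1$ and $t_0\perp t_1$. Take $Z$ to have eigenvectors $a_0,a_1$. Then $H(Z|S_2)\approx0$ by (F1).

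The difference $H(Z|T)-H(A|T)$ is the relative entropy between $\rho_{AT}$ and the same state with $A$ dephased. It is nonnegative and grows with $T$. By weak monotonicity it is therefore at most
\begin{align*}
H(Z|T\cup S_2)-H(A|T\cup S_2)\le H(Z|S_2)+H(A|S_1)\approx0 .
\end{align*}
\end{proof}

From now on we may replace $A$ by $Z$ in any term $I(A;\,\cdot\,|\,\cdot\,)$ that omits $S_1$. Note that $\av Z\approx0$.

\subsection{Routers define measurements}

Classically, if two independent variables remain independent given a binary variable, then the binary variable is independent of one of them \cite{Dawid}. The next lemma is a robust quantum counterpart of this fact.

\begin{lemma}\label{Lemma:Router}
Suppose a router is fed by a variable $C$ with $H(Z|C)\approx0$. Then there are a POVM $\{\Lambda_\ell\}$ on its head $L$ and Hermitian contractions $z_\ell$ on $LW_\ell$ such that
\begin{align}
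&z_\ell\,\psi\approx Z\Lambda_\ell\,\psi,\qquad \Tr_{W_\ell}(\rho_{W_\ell}z_\ell)\,\psi\approx0,\label{Eq:Vector}\\
&1-H(Z|LW_\ell)\approx\av{\Lambda_\ell}\approx\av{\Lambda_\ell^2}.\label{Eq:Prob}
\end{align}
\end{lemma}

\begin{proof}
The first two terms of (\ref{Eq:Router}) give $H(Z|L)\approx1$ and $H(Z|LW)\approx0$. By the chain rule,
\begin{align*}
I(A;W_\ell|LW_{<\ell})\le I(A;W_\ell|L)+I(W_\ell;W_{<\ell}|LA).
\end{align*}
Summing over $\ell$ gives
\begin{align}\label{Eq:Whole}
\sum_\ell\big[1-H(Z|LW_\ell)\big]\ge1-o(1).
\end{align}
We will bound the same sum from above and examine the case of equality.

Let $\sigma=\rho_L\otimes\bigotimes_\ell\rho_{W_\ell}$. The third terms of (\ref{Eq:Router}) add up to $D(\rho_{LW}\|\sigma)$, so $\rho_{LW}\approx\sigma$. By (F2) there is a Hermitian unitary $\hat Z$ on $LW$ with $\hat Z\psi\approx Z\psi$. The Hermitian operator $\delta=\Tr_A(Z\rho_{ALW})$ then satisfies $\delta\approx\hat Z\sigma$. Taking adjoints, and then applying (F3), we get
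\begin{align}\label{Eq:Commute}
\hat Z\sigma\hat Z\approx\sigma,\qquad \delta\approx\sqrt\sigma\,\hat Z\sqrt\sigma .
\end{align}

Give operators on $LW$ the seminorm $\|x\|_\sigma^2=\Tr\sigma x^\dagger x$, and write $x\sim y$ if $\|x-y\|_\sigma\to0$. For uniformly bounded $x$ we have $\|x\psi\|\approx\|x\|_\sigma\approx\|x\hat Z\|_\sigma$. Let $\bE_\ell$ average out every slot except $W_\ell$, that is,
\begin{align*}
\bE_\ell(x)=\Tr_{W_j:\,j\ne\ell}\Big[\Big(\bigotimes_{j\ne\ell}\rho_{W_j}\Big)x\Big],
\end{align*}
and let $\bE_\varnothing$ average out every slot. These maps are unital and positive. They commute with left and right multiplication by operators on the systems that they keep, and they are orthogonal projections for $\|\cdot\|_\sigma$. Define $z_\ell=\bE_\ell(\hat Z)$ and $z_\varnothing=\bE_\varnothing(\hat Z)$. Since $I(A;L)\approx0$, we have $z_\varnothing\rho_L\approx\Tr_W\delta\approx0$. Hence $z_\varnothing\sim0$, which is the second claim in (\ref{Eq:Vector}).

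Put $\sigma_\ell=\rho_L\otimes\rho_{W_\ell}$. By (\ref{Eq:Commute}), the state of the outcome $Z$ and the system $LW_\ell$ approaches the state with blocks $\frac12\sqrt{\sigma_\ell}(I\pm z_\ell)\sqrt{\sigma_\ell}$. Let $z_\ell=\sum_tt\,\Pi_t$ be the spectral decomposition. This state can be made by drawing $t$ with probability $\Tr\sigma_\ell\Pi_t$, setting $Z=\pm1$ with probability $(1\pm t)/2$, and preparing $LW_\ell$ in the state proportional to $\sqrt{\sigma_\ell}\Pi_t\sqrt{\sigma_\ell}$. So $LW_\ell$ tells no more about $Z$ than $t$ does. The binary entropy $h$ satisfies
\begin{align*}
1-h\Big(\frac{1+t}2\Big)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)\ln2}\le t^2-\frac14(t^2-t^4),
\end{align*}
because the coefficients sum to one and the first is below $\frac34$. Using (F1), we conclude that
\begin{align}\label{Eq:Upper}
1-H(Z|LW_\ell)\le\|z_\ell\|_\sigma^2-\tfrac14\kappa_\ell+o(1),\qquad \kappa_\ell=\Tr\sigma(z_\ell^2-z_\ell^4)\ge0 .
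\end{align}

Now let $y_\ell=z_\ell-z_\varnothing$ and $\Lambda_\ell=\bE_\varnothing(y_\ell^2)=\bE_\varnothing(z_\ell^2)-z_\varnothing^2$. These are positive operators on $L$ with $\av{\Lambda_\ell}\approx\|z_\ell\|_\sigma^2$. We have $\bE_\varnothing(y_\ell y_j)=0$ for $j\ne\ell$, and $\bE_\varnothing(\hat Zy_\ell)=\Lambda_\ell$. Therefore
\begin{align}\label{Eq:Bessel}
0\le\bE_\varnothing\Big[\Big(\hat Z-\sum_\ell y_\ell\Big)^2\Big]=I-\sum_\ell\Lambda_\ell .
\end{align}
Together, (\ref{Eq:Whole}), (\ref{Eq:Upper}) and (\ref{Eq:Bessel}) force
\begin{align*}
\kappa_\ell\approx0,\qquad 1-H(Z|LW_\ell)\approx\av{\Lambda_\ell},\qquad\sum_\ell\av{\Lambda_\ell}\approx1,\qquad\sum_\ell z_\ell\sim\hat Z .
\end{align*}

Since $\Tr\sigma z_\ell^3\hat Z=\Tr\sigma z_\ell^4$, expanding the square gives $\|z_\ell\hat Z-z_\ell^2\|_\sigma^2\approx\kappa_\ell\approx0$. Summing over $\ell$, we find $\sum_\ell z_\ell^2\sim\hat Z^2=I$. Apply the contraction $\bE_\ell-\bE_\varnothing$, which annihilates $I$ and every $z_j^2$ with $j\ne\ell$. The result is $z_\ell^2\sim\bE_\varnothing(z_\ell^2)\sim\Lambda_\ell$. Consequently
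\begin{align*}
Zz_\ell\psi=z_\ell Z\psi\approx z_\ell\hat Z\psi\approx\Lambda_\ell\psi .
\end{align*}
This is the first claim in (\ref{Eq:Vector}), and taking norms gives $\av{\Lambda_\ell^2}\approx\av{\Lambda_\ell}$. To obtain an exact POVM, add $I-\sum_\ell\Lambda_\ell$ to one element. This changes nothing in the limit, since $(I-\sum_\ell\Lambda_\ell)\psi\approx0$.
\end{proof}

\begin{lemma}\label{Lemma:Exclude}
If Lemma~\ref{Lemma:Router} applies to two routers and the pair $\ell,\ell'$ is excluded, then $\av{\Lambda_\ell\Lambda'_{\ell'}}\approx0$.
\end{lemma}

\begin{proof}
By (\ref{Eq:Vector}), $\av{\Lambda_\ell\Lambda'_{\ell'}}\approx\av{z_\ell z'_{\ell'}}$. By (\ref{Eq:Exclude}), $W_\ell$ is asymptotically in a product state with $LL'W'_{\ell'}$. We may thus replace $z_\ell$ by $\Tr_{W_\ell}(\rho_{W_\ell}z_\ell)$ in this expectation, and the result vanishes by (\ref{Eq:Vector}).
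\end{proof}

\subsection{A bit cannot use the bypass}

The next proof is the Kilian--Nisan bound on the size of shares (see \cite{CCX}), with the shadow inequality of Rains \cite{Rains} in place of counting collisions.

\begin{lemma}\label{Lemma:Bypass}
Along a subsequence, $H(Z|K)\approx0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{Lemma:Router} to the switch. Its head is empty, so its two POVM elements are numbers that sum to one. By (\ref{Eq:Prob}), their limits are $0$ and $1$. Hence $H(Z|K)\approx0$ or $H(Z|\bar K)\approx0$. Assume the latter. Then (\ref{Eq:Threshold}) gives $I(Z;T_i)\approx0$ and $H(Z|T_iT_{i'})\approx0$.

By weak monotonicity, $I(T_{ij};S_2|F_{ij})\le H(S_2)+H(S_2|S_1)\approx1$, and the same holds with $S_3$ and $\bar F_{ij}$. Using (\ref{Eq:Size}),
\begin{align*}
2H(T_{ij})\approx I(T_{ij};S_2|F_{ij})+I(T_{ij};S_3|\bar F_{ij})\le2+o(1).
\end{align*}
So $H(T_i)\le4+o(1)$, and $\Tr\rho_{T_i}^2\ge2^{-H(T_i)}\ge\frac1{16}-o(1)$.

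Let $\rho^\pm$ be the states of $T_1\dots T_{17}$ given $Z=\pm1$, and let $\mathsf F_i$ swap two copies of $T_i$. The operators $I-\mathsf F_i$ are positive and commute, so
\begin{align*}
0\le\Tr\Big[(\rho^+\otimes\rho^-)\prod_i(I-\mathsf F_i)\Big]=\sum_{J\subseteq[17]}(-1)^{|J|}\Tr\rho^+_{T_J}\rho^-_{T_J}.
\end{align*}
For $|J|\ge2$ the two states become perfectly distinguishable, and the term vanishes. For $J=\{i\}$ both states approach $\rho_{T_i}$. In the limit we get $0\le1-\frac{17}{16}$, a contradiction.
\end{proof}

\subsection{Every question is asked}

Lemma~\ref{Lemma:Router} now applies to all routers of the players. Fix one player, and let $p_i$ be the limiting outcome distribution of the POVM on $X_i$.

\begin{lemma}\label{Lemma:Questions}
For every $u\in\bZ_m$ there is an $\mathbf x$ with $q(\mathbf x)=u$ and $\prod_ip_i(x_i)>0$.
\end{lemma}

\begin{proof}
Let $Y=Y_{ijxy}$. By (\ref{Eq:Random}) and (\ref{Eq:Prob}), we have $H(Z|Y)\approx1$ and
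\begin{align*}
H(Z|X_iY)\approx H(Z|X_iYW_{i,x})\le H(Z|X_iW_{i,x})\approx1-p_i(x).
\end{align*}
Thus $I(Z;X_i|Y)\ge p_i(x)-o(1)$, and likewise $I(Z;X_j|Y)\ge p_j(y)-o(1)$. On the other hand, $Z$ is a classical bit, so
\begin{align*}
I(Z;X_i|Y)+I(Z;X_j|Y)\le I(Z;X_iX_j|Y)+I(X_i;X_j|Y)\le1+o(1).
\end{align*}
Hence $p_i(x)+p_j(y)\le1$ for all $i<j$ and all $x,y$. At most one $p_i$ is a point mass, so at least $m-1$ of the supports have two or more elements. Because $m$ is prime, adding such a set to a nonempty proper subset of $\bZ_m$ strictly increases its size. The sum of the supports is therefore all of $\bZ_m$.
\end{proof}

\subsection{Extracting a strategy}

\begin{proof}[Proof of Theorem~\ref{Thm:Game}(c)]
Consider the first player, and let $Q$ be everything in $\psi$ outside that player's variables. The term (\ref{Eq:NoSignal}) equals the mutual information between $X_i$ and everything outside $X_iM$. Hence
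\begin{align*}
\rho_{X_1\dots X_mQ}\approx\rho_{X_1}\otimes\dots\otimes\rho_{X_m}\otimes\rho_Q .
\end{align*}
Write $X=X_1\dots X_m$. By Uhlmann's theorem, an isometry $M\to X_*M_0$ approximately splits off from $\psi$ a purification $\varphi_{XX_*}$ of $\bigotimes_i\rho_{X_i}$. The corresponding product relation for the second player, whose systems we mark with primes, survives this isometry and the removal of $XX_*$. A second application of Uhlmann's theorem shows that, after isometries on $M$ and $M'$,
\begin{align}\label{Eq:Split}
\psi\approx\varphi_{XX_*}\otimes\varphi'_{X'X'_*}\otimes\chi ,
\end{align}
where $\chi$ is a state of $M_0$, $M_0'$ and the systems that belong to neither player.

Measure the POVMs of all the players' routers. They act on disjoint systems. Let $\mathbf x,\mathbf y$ be the outcomes of the sources, and let $(\tilde{\mathbf x},a),(\tilde{\mathbf y},b)$ be those of the main routers. By Lemma~\ref{Lemma:Exclude}, with probability tending to one, $\tilde{\mathbf x}=\mathbf x$, $\tilde{\mathbf y}=\mathbf y$, and $(q(\mathbf x),a,q(\mathbf y),b)$ is not losing.

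Now define a strategy with shared state $\chi_{M_0M_0'}$. For each question $u$, the first player fixes an $\mathbf x$ as in Lemma~\ref{Lemma:Questions}. On receiving $u$, she prepares $X_*$ in the state that the outcome $\mathbf x$ leaves on $\varphi$. She then measures $X_*M_0$ with the main POVM, transported by the isometry and completed arbitrarily outside its range, and answers $a$. The second player does the same.

By (\ref{Eq:Split}),the answers have, up to vanishing error, the distribution of $(a,b)$ conditioned on $(\mathbf x,\mathbf y)$. The conditioning event has positive limiting probability. The losing probability therefore tends to zero on every pair of questions, and $G$ has value one.
\end{proof}

\section{Random Decouplings}

In a standard decoupling \cite{CLS}, the input $\tilde\phi$ for the first channel is obtained from $\phi_{V_1\dots V_nA_1A_2}$ by applying the second channel. Each of $B_2,E_2$ is then either joined to a fixed $V_i$ or discarded. The input $\hat\phi$ for the second channel is obtained in the same way from $B_1,E_1$. Uniform additivity requires
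\begin{align}\label{Eq:Uniform}
f_\alpha(U_\cN\otimes U_\cM,\phi)\le f_\alpha(U_\cN,\tilde\phi)+f_\alpha(U_\cM,\hat\phi)
\end{align}
for all channels and states.

\begin{theorem}\label{Thm:Seven}
The formula $f_7$ of Eq.~(\ref{Eq:Seven}) is additive and is at least the classical capacity. It does not satisfy Eq.~(\ref{Eq:Uniform}) for any standard decoupling.
\end{theorem}

For $a\subseteq\{B,E\}$, let $a_1$ and $a_2$ be the corresponding outputs of the two channels.

\begin{lemma}\label{Lemma:CMI}
If $a\ne b$, then $I(B_1B_2;E_1E_2|V)\ge I(B_1;E_1|Vb_2)+I(B_2;E_2|Va_1)$.
\end{lemma}

\begin{proof}
These inequalities can be read off the cones of Ref.~\cite{CLS}, but a direct proof is short. After exchanging the channels, or $B$ with $E$, we may assume $B\in a$ and $B\notin b$. The left side equals $I(B_1;E_1E_2|V)+I(B_2;E_1E_2|VB_1)$. The first summand is at least each of $I(B_1;E_1|V)$ and $I(B_1;E_1|VE_2)$. The second is at least each of $I(B_2;E_2|VB_1)$ and $I(B_2;E_2|VB_1E_1)$.
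\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Seven}]
Join $B_2$ and $E_2$ to two distinct, uniformly random variables, and do the same with $B_1$ and $E_1$. A fixed pair $V_iV_j$ receives $\varnothing,B,E,BE$ with probabilities $\frac{10}{21},\frac5{21},\frac5{21},\frac1{21}$. None of these exceeds $\frac12$. Lay them out as arcs on a circle of length one, and read off the arcs at a uniform point and at its antipode. This couples two samples $a,b$ of the distribution so that $a\ne b$ always.

Averaging Lemma~\ref{Lemma:CMI} over the coupling gives an inequality that depends only on the two marginal distributions. We may therefore sum it over all pairs $i<j$. Adding $H(B_1B_2)\le H(B_1)+H(B_2)$ shows that Eq.~(\ref{Eq:Uniform}) holds on average over the random decoupling. Its right side never exceeds $f_7(U_\cN)+f_7(U_\cM)$, so $f_7$ is additive.

Given an ensemble of pure inputs, place a copy of its label $X$ in every $V_i$. Then $I(B;E|V_iV_j)=2H(B|X)$, and the objective equals the Holevo information of the ensemble. By additivity, $f_7$ bounds the regularized Holevo information, which is the classical capacity.

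A standard decoupling moves at most four systems, so some pair $V_i,V_j$ receives none of them. Let $r$ be a uniform bit, and let $k,t$ be uniform strings of four bits, all independent. Consider the classical output state
\begin{align*}
(B_1,E_1,B_2,E_2)=(r,r,r,r)\oplus k,\qquad V_i=t,\qquad V_j=t\oplus k,
\end{align*}
with the other variables trivial. It arises from two-qubit channels that send one qubit to $B$ and the other to $E$. Unconditionally, and given any other pair of variables, the four outputs are independent. Given $V_iV_j$, they are all equivalent to $r$. The left side of Eq.~(\ref{Eq:Uniform}) is therefore $2-\frac1{42}$, and the right side is $2-\frac2{42}$.
\end{proof}

\smallskip\noindent
\textbf{Remark}: The formula $f_7$ is at most $\max_{\phi_A}[H(B)-E_{\rm sq}(B;E)]$, where $E_{\rm sq}$ is the squashed entanglement \cite{CW}. Bounds on the classical capacity of a similar shape appear in Ref.~\cite{BEHY}. We have not shown that $f_7$ is ever strictly smaller.

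\end{document}
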